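\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{Sector and Step-free Criteria for Mittag-Leffler Stability of Fractional-order Interval Implicit Projection Neural Networks}}
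\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract.} We study implicit projection neural networks of Caputo order $\alpha\in(0,1]$ whose constraint set is a moving translate of a product of closed convex sets. Two conditions are given. Each yields a unique equilibrium point, global Mittag-Leffler stability and, for $\alpha<1$, the leading term of every trajectory. The first is a sector condition for affine data. It is strictly weaker than the hypotheses of Wu, Li and Huang, and it admits networks that are unstable at integer order. The second allows nonlinear Lipschitz data and involves neither the order nor the step sizes. For interval networks it reduces to linear matrix inequalities at the vertices. These inequalities are necessary and sufficient when stability is required for all constraint sets, all translations dominated by a given one, and all replications of the network. Two examples outside the earlier theorem are worked out.

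\medskip
\noindent\textbf{Key Words and Phrases:} Implicit projection neural networks, interval matrices, Caputo derivative, quasi-variational inequality, Mittag-Leffler stability.

\noindent\hrulefill

\section{Introduction}

We consider the fractional-order implicit projection neural network
\begin{equation}\label{net}
{}^C_0D^\alpha_t z(t)=P_{h(z(t))+K}\big[z(t)-Rg(z(t))\big]-z(t),\quad t\ge0,\qquad z(0)=z_0,
\end{equation}
in $\RR^d=\RR^{d_1}\times\dots\times\RR^{d_p}$. Here $0<\alpha\le1$, the maps $g,h:\RR^d\to\RR^d$ are globally Lipschitz, $P$ is the Euclidean projection, and $K=K_1\times\dots\times K_p$ with each $K_i\subset\RR^{d_i}$ nonempty, closed and convex. The matrix $R$ of step sizes belongs to
\[
\cD=\{\diag(c_1I_{d_1},\dots,c_pI_{d_p}):c_1,\dots,c_p>0\}.
\]
We call \eqref{net} an \emph{interval network} if, with entrywise inequalities,
\begin{equation}\label{aff}
g(z)=Wz+q,\qquad h(z)=Hz,\qquad W\in W_I=\{W:\underline W\le W\le\overline W\}.
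\end{equation}

The model contains the following ones.
\begin{itemize}
\item[(i)] The network of Wu, Li and Huang \cite{WLH}, under their standing assumption (A$_1$), is the interval network in which $z=(x,y)\in\RR^n\times\RR^m$, $K$ is a box, and
\[
W=\begin{pmatrix}A&A^*\\B^*&B\end{pmatrix},\qquad R=\diag(\rho I_n,\lambda I_m),\qquad H=\diag(H_1,H_2).
\]
For a box one may take $p=d$.
\item[(ii)] Interval networks with $H=0$ include those of \cite{WZH,WZ}.
\item[(iii)] For $\alpha=1$ and $p=1$, \eqref{net} is the projection dynamical system of a quasi-variational inequality with a moving set \cite{NNK,MJ}.
\end{itemize}

Write $R=\diag(r_1,\dots,r_d)$. The main result of \cite{WLH} (Theorems 3.1 and 3.2 there) gives a unique, globally Mittag-Leffler stable equilibrium point in case (i). In our notation its assumptions (A$_2$)--(A$_4$) ask for $\beta_1,\dots,\beta_d>0$ such that, for all $i$,
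\begin{gather}
1-r_i\overline w_{ii}\ge h_{ii},\label{old1}\\
0<1-r_i\underline w_{ii}-h_{ii}+|h_{ii}|+\sum_{j\ne i}\frac{\beta_j}{\beta_i}\Big(|h_{ji}|+\max_{w\in\{\underline w_{ji},\overline w_{ji}\}}|r_jw+h_{ji}|\Big)<1.\label{old2}
\end{gather}
These inequalities bound the step sizes, impose diagonal dominance, and take no account of $\alpha$.

More is known in special cases. Retnaraj, Betteti, Bullo and Cort\'es \cite{RBBC} recently proved that Lyapunov diagonal stability implies global exponential stability of firing-rate networks; for Hopfield networks this condition goes back to \cite{FT}. Their theorem covers \eqref{net} for every step size when $\alpha=1$, $h=0$, $g$ is affine and $K$ is a box. For moving sets, let $g$ be $\mu$-strongly monotone and $L$-Lipschitz, and let $h$ be $l$-Lipschitz. Then the equilibrium point exists and is unique if $l<\mu/L$ \cite{NS}; see also \cite{Wa}. The convergence theorems for the dynamics in \cite{NNK,MJ} tie the step size to these constants. Finally, the multipliers of Zames and Falb \cite{ZF} have been applied to fractional Lur'e systems in an input--output setting \cite{MT}. A square integral estimate does not by itself give Mittag-Leffler decay, and for $\alpha\le1/2$ the function $E_\alpha(-t^\alpha)$ is not even square integrable.

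Our aim is to treat fractional order, moving sets and interval data together. We prove three things.
\begin{itemize}
\item Either of the conditions (B$_1$), (B$_2$) of Section 3 gives a unique equilibrium point, global Mittag-Leffler stability and, for $\alpha<1$, an asymptotic formula for the trajectories (Theorems \ref{exist} and \ref{stab}). The sets $K_i$ are arbitrary closed convex sets.
\item Condition (B$_1$), for affine data, follows from \eqref{old1}--\eqref{old2} and is strictly weaker. It depends on $\alpha$, and in Example \ref{ex2} it finds the exact range of stable orders. Condition (B$_2$), for Lipschitz data, depends on neither $\alpha$ nor $R$.
\item For interval networks, (B$_2$) is a finite vertex test. For the whole family obtained by varying the sets and the dominated translations and by replicating the network, this test is equivalent both to uniqueness of the equilibrium point and to stability at all orders and step sizes (Theorem \ref{exact}).
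\end{itemize}
Neither condition is claimed to be necessary for the stability of one fixed network.

Section 2 collects known facts and proves two integral inequalities. Section 3 contains the main results, and Section 4 the examples.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $|\cdot|$ for the entrywise modulus, and $z_i$ for the $i$th block of $z$. For $\Lambda\in\cD$ put $\ip{a}{b}_\Lambda=\ip{a}{\Lambda b}$, with norm $\|\cdot\|_\Lambda$. On complex vectors these products are Hermitian. In every real inner product space,
\begin{equation}\label{three}
2\ip{a-b}{a-c}=\|a-b-c\|^2+\|a\|^2-\|b\|^2-\|c\|^2\ge\|a\|^2-\|b\|^2-\|c\|^2 .
\end{equation}

For $u\in K$ let $\cN_K(u)=\{w:\ip{w}{u'-u}\le0\text{ for all }u'\in K\}$, and let $\cN_K(u)=\emptyset$ for $u\notin K$. Then $u=P_K[y]$ if and only if $y-u\in\cN_K(u)$. The cone $\cN_K(u)$ is the product of the cones $\cN_{K_i}(u_i)$. Hence, for $\Lambda\in\cD$,
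\begin{equation}\label{cone}
\Lambda\cN_K(u)=\cN_K(u),\qquad \ip{u-u'}{w-w'}_\Lambda\ge0\quad\text{if }w\in\cN_K(u),\ w'\in\cN_K(u').
\end{equation}
Since $P_{a+K}[y]=a+P_K[y-a]$, the network is ${}^C_0D^\alpha_tz=-F(z)$ with
\[
F(z)=z-h(z)-P_K[z-h(z)-Rg(z)],
\]
and
\begin{equation}\label{Fb}
F(z)=b\iff b-Rg(z)\in\cN_K\big(z-h(z)-b\big).
\end{equation}
A solution is a continuous function with $z(t)=z_0-\Gamma(\alpha)^{-1}\int_0^t(t-r)^{\alpha-1}F(z(r))\,dr$. As $F$ is globally Lipschitz, there is exactly one solution on $[0,\infty)$ \cite{Die}. Let $E_{\alpha,\beta}(\zeta)=\sum_{j\ge0}\zeta^j/\Gamma(\alpha j+\beta)$ and $E_\alpha=E_{\alpha,1}$.

\begin{definition}
An \emph{equilibrium point} is a zero $z^*$ of $F$. The network is \emph{globally Mittag-Leffler stable} if there are $C,\theta>0$ such that
\begin{equation}\label{ML}
\|z(t)-z^*\|\le C\|z_0-z^*\|E_\alpha(-\theta t^\alpha)\qquad\text{for all }z_0\in\RR^d,\ t\ge0 .
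\end{equation}
\end{definition}

By \eqref{cone} and \eqref{Fb}, the equilibrium points do not depend on $R$ or $\alpha$. For $\alpha=1$, \eqref{ML} is global exponential stability. Below, $(k*v)(t)=\int_0^tk(t-r)v(r)\,dr$.

\begin{lemma}\label{known}\cite{Die,GKMR}
For $c>0$ put $k_c(t)=t^{\alpha-1}E_{\alpha,\alpha}(-ct^\alpha)$ and $\cE_c(t)=E_\alpha(-ct^\alpha)$.
\begin{itemize}
\item[(a)] Both functions are positive and decreasing, $\cE_c(t)=1-c\int_0^tk_c$, and $c\int_0^\infty k_c=1$. The Laplace transform of $k_c$ is $(\sigma^\alpha+c)^{-1}$ for $\re\sigma\ge0$.
\item[(b)] If $\alpha<1$, then $k_c(t)\le C\min\{t^{\alpha-1},t^{-1-\alpha}\}$, and $c\,\cE_c(t)\sim t^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$.
\item[(c)] If ${}^C_0D^\alpha_te=\psi$ with $\psi$ continuous, then $e=\cE_c\,e(0)+k_c*(ce+\psi)$.
\end{itemize}
\end{lemma}

We shall integrate against a slowly varying weight with a tail at least as heavy as that of $k_c$. For $\ell\ge1$ and $\tau>0$ put
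\[
\omega(t)=\begin{cases}(1+t/\ell)^{-1-\alpha},&\alpha<1,\\ e^{-t/\ell},&\alpha=1,\end{cases}
\qquad \chi(t)=\omega(\tau-t),\qquad \ip{\xi}{\zeta}_\tau=\int_0^\tau\chi(t)\ip{\xi(t)}{\zeta(t)}\,dt,
\]
and let $\|\cdot\|_\tau$ be the corresponding norm. In the next two lemmas, functions take values in any finite-dimensional real inner product space.

\begin{lemma}\label{weight}
Let $c,\eta>0$. For all sufficiently large $\ell$ we have $ck_c*\omega\le(1+\eta)\omega$ and, for all $\tau>0$ and $v\in L^2(0,\tau)$,
\begin{gather}
\|ck_c*v\|_\tau^2\le(1+\eta)\|v\|_\tau^2,\label{w1}\\
\big\|\sqrt\chi\,(ck_c*v)-ck_c*(\sqrt\chi\,v)\big\|_{L^2(0,\tau)}^2\le\eta\|v\|_\tau^2.\label{w2}
\end{gather}
\end{lemma}

\begin{proof}
We first show that, for large $\ell$,
\begin{equation}\label{w0}
\int_0^tck_c(r)\Big(\frac{\omega(t-r)}{\omega(t)}-1\Big)dr\le\eta\qquad\text{for all }t>0.
\end{equation}
For $\alpha=1$ the integral is at most $\int_0^\infty ce^{-cr}(e^{r/\ell}-1)\,dr$, which tends to $0$ as $\ell\to\infty$. Let $\alpha<1$. If $r\le(\ell+t)/2$, then
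\[
\frac{\omega(t-r)}{\omega(t)}-1\le\Big(1-\frac r{\ell+t}\Big)^{-2}-1\le6\min\{1,r/\ell\}.
\]
This range contributes at most $6\int_0^\infty ck_c(r)\min\{1,r/\ell\}\,dr$, which tends to $0$. If $r>(\ell+t)/2$, then $k_c(r)\le C\ell^{-1-\alpha}\omega(t)$. Since $\int_0^\infty\omega=\ell/\alpha$, this range contributes at most $C\ell^{-\alpha}$. This proves \eqref{w0}, and hence $ck_c*\omega\le(1+\eta)\omega$.

The Cauchy--Schwarz inequality gives $\|ck_c*v\|^2\le ck_c*\|v\|^2$ pointwise. Convolving with $\omega$ yields \eqref{w1}. Next, $(\sqrt{\chi(t)}-\sqrt{\chi(t')})^2\le\chi(t)-\chi(t')$ for $t'\le t$. So, again by Cauchy--Schwarz, the left side of \eqref{w2} is at most
\[
\int_0^\tau\|v(t')\|^2\int_{t'}^\tau ck_c(t-t')\big(\chi(t)-\chi(t')\big)\,dt\,dt'.
\]
By \eqref{w0} at the point $\tau-t'$, the inner integral is at most $\eta\chi(t')$.
\end{proof}

The next lemma is a weighted, finite-horizon inequality of the type found in \cite{ZF,WB}. The use of two monotone kernels to obtain a sign is the idea of Vigon's theorem on philanthropy for L\'evy processes \cite{Vi}. Exponential weights are used with such multipliers in \cite{BLPR}.

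\begin{lemma}\label{filter}
Let $k,\check k$ be nonnegative and nonincreasing on $(0,\infty)$, with integrals at most $1$, and suppose that $k*\omega\le\omega$ and $\check k*\omega\le\omega$. Let $\xi,\zeta$ be continuous on $[0,\tau]$. Suppose that there are continuous scalar functions $a,b\ge0$ such that
\begin{equation}\label{ab}
\ip{\xi(t)}{\zeta(t')}\le a(t)+b(t')\quad\text{for all }t,t',\quad\text{with equality when }t=t'.
\end{equation}
Then $\mathcal B(\xi,\zeta):=\ip{\xi-k*\xi}{\zeta-\check k*\zeta}_\tau\ge0$.
\end{lemma}

\begin{proof}
Extend both kernels by zero to $(-\infty,0]$. By Fubini's theorem,
\[
\mathcal B(\xi,\zeta)=\int_0^\tau\chi\ip{\xi}{\zeta}\,dt-\int_0^\tau\!\!\int_0^\tau J(t,t')\ip{\xi(t)}{\zeta(t')}\,dt\,dt',
\]
where
\[
J(t,t')=\chi(t)\check k(t-t')+\chi(t')k(t'-t)-\int_{\max\{t,t'\}}^\tau\chi(r)k(r-t)\check k(r-t')\,dr.
\]
The hypothesis on $k$ gives
\begin{equation}\label{sup}
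\int_t^\tau\chi(r)k(r-t)\,dr=(k*\omega)(\tau-t)\le\chi(t).
\end{equation}
If $r\ge t>t'$, then $\check k(r-t')\le\check k(t-t')$. Hence $J(t,t')\ge0$ for $t>t'$ by \eqref{sup}, and the case $t<t'$ is symmetric. Now \eqref{ab} gives $\mathcal B(\xi,\zeta)\ge\mathcal B(a,1)+\mathcal B(1,b)$, where the same form is applied to scalar functions. The function $\phi=1-\check k*1$ is nonnegative and nonincreasing. Therefore, by \eqref{sup},
\[
\mathcal B(a,1)=\int_0^\tau a(t)\Big(\chi(t)\phi(t)-\int_t^\tau\chi(r)k(r-t)\phi(r)\,dr\Big)dt\ge0 .
\]
In the same way $\mathcal B(1,b)\ge0$.
\end{proof}

\section{Main results}

Let $\Sigma_\alpha=\{0\}\cup\{s\in\mathbb C\setminus\{0\}:|\arg s|\le\alpha\pi/2\}$. We work under \emph{either one} of the following conditions.
\begin{itemize}
\item[(B$_1$)] (Sector condition.) We have $g(z)=Wz+q$ and $h(z)=Hz$. With $N=I-H$ and $M=RW$, there are $\Lambda,S,T\in\cD$ such that
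\[
U(s)=(sI+S)^{-1}(sI+N),\qquad V(s)=(sI+T)^{-1}(sI+M)
\]
satisfy $\re\ip{U(s)\zeta}{V(s)\zeta}_\Lambda>0$ for all $s\in\Sigma_\alpha$ and $\zeta\in\mathbb C^d\setminus\{0\}$.
\item[(B$_2$)] (Step-free condition.) There are $\Lambda,Q\in\cD$ and $\kappa\in(0,1)$ such that, for all $z,z'$,
\[
\|h(z)-h(z')\|_\Lambda^2+\big\|z-z'-Q\big(g(z)-g(z')\big)\big\|_\Lambda^2\le\kappa^2\|z-z'\|_\Lambda^2 .
\]
\end{itemize}
The matrix $Q$ need not be related to the step matrix $R$. For an interval network, all auxiliary matrices may depend on $W$.

\subsection{Existence and uniqueness of the equilibrium point}

\begin{theorem}\label{exist}
Under (B$_1$) or (B$_2$), $F$ is a bijection of $\RR^d$ with a Lipschitz inverse. In particular, \eqref{net} has exactly one equilibrium point.
\end{theorem}

\begin{proof}
Assume (B$_1$) and put $\Lambda_0=S^{-1}\Lambda T^{-1}$. Taking $s=0$, we find $\delta>0$ with $\ip{Nz}{Mz}_{\Lambda_0}\ge\delta\|z\|^2$. Thus $N$ is invertible and $\Lambda_0MN^{-1}$ is strongly monotone. By \eqref{cone} and \eqref{Fb}, $F(z)=b$ if and only if $u=Nz-b$ satisfies
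\[
-\Lambda_0\big(MN^{-1}(u+b)+Rq-b\big)\in\cN_K(u).
\]
This variational inequality has exactly one solution by Stampacchia's theorem \cite[Chapter II]{KS}. If $\Delta z$ and $\Delta b$ are the differences of two such pairs $(z,b)$, then \eqref{cone} gives $\ip{N\Delta z-\Delta b}{\Delta b-M\Delta z}_{\Lambda_0}\ge0$. Hence $\delta\|\Delta z\|^2\le\ip{\Delta b}{(N+M)\Delta z}_{\Lambda_0}$, and $F^{-1}$ is Lipschitz.

Assume (B$_2$) and put $\Pi(a,c)=P_{a+K}[c]$, so that $z=\Pi(a,c)$ if and only if $c-z\in\cN_K(z-a)$. For two such triples, \eqref{cone} gives $\ip{\Delta z-\Delta a}{\Delta z-\Delta c}_\Lambda\le0$. By \eqref{three}, $\|\Delta z\|_\Lambda^2\le\|\Delta a\|_\Lambda^2+\|\Delta c\|_\Lambda^2$. Multiplying the inclusion in \eqref{Fb} by $QR^{-1}$ shows that $F(z)=b$ is equivalent to
\[
z=\Pi\big(h(z)+b,\ z-Qg(z)+QR^{-1}b\big).
\]
The right side is a $\kappa$-contraction in $z$ and is Lipschitz in $b$. It therefore has a unique fixed point, which is a Lipschitz function of $b$.
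\end{proof}

\subsection{Global Mittag-Leffler stability}

\begin{theorem}\label{stab}
Let $0<\alpha\le1$ and $R\in\cD$, and assume (B$_1$) or (B$_2$).
\begin{itemize}
\item[(a)] The network \eqref{net} is globally Mittag-Leffler stable, with $C$ and $\theta$ independent of $K$.
\item[(b)] If $\alpha<1$, then every solution satisfies
\[
z(t)=F^{-1}\Big(\frac{t^{-\alpha}}{\Gamma(1-\alpha)}(z_0-z^*)\Big)+o(t^{-\alpha})\qquad(t\to\infty).
\]
In particular, $\liminf_{t\to\infty}t^\alpha\|z(t)-z^*\|>0$ if $z_0\ne z^*$.
\item[(c)] If an interval network satisfies (B$_1$) or (B$_2$) for every $W\in W_I$, then $C$ and $\theta$ can also be chosen independent of $W$ and $q$.
\end{itemize}
\end{theorem}

\begin{proof}
Under (B$_2$) put $S=I$ and $T=RQ^{-1}$. In both cases let $\eps$ and $\gamma$ be the smallest and the largest of the diagonal entries of $S$ and $T$. Throughout the proof $\RR^d$ carries the inner product $\ip{\cdot}{\cdot}_\Lambda$, and we omit the subscript.

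For $c\ge\eps$ define
\[
\cZ_c\xi=\xi-(c-\eps)k_c*\xi .
\]
Its Laplace symbol is $(s+\eps)/(s+c)$, where $s=\sigma^\alpha$. The operators $\cZ_S,\cZ_T$ and the kernels $k_S,k_T$ act blockwise, with $c$ equal to the corresponding diagonal entry. Comparing symbols gives
\begin{equation}\label{sym}
\cZ_c(k_\eps*v)=k_c*v,\qquad \cZ_c\big(v+(c-\eps)k_\eps*v\big)=v .
\end{equation}

A number $0<\eta\le\eps/\gamma$ will be fixed in Step 1. Choose $\ell\ge1/\eps$ so large that Lemma \ref{weight} holds for every diagonal entry $c$ of $S$ and $T$. Then $(c-\eps)k_c*\omega\le(1-\eps/c)(1+\eta)\omega\le\omega$. So the kernels $(c-\eps)k_c$ satisfy the hypotheses of Lemma \ref{filter}.

Fix an arbitrary reference point $\bar z$, and put $\tilde h(x)=h(\bar z+x)-h(\bar z)$ and $\tilde g(x)=g(\bar z+x)-g(\bar z)$. No constant below depends on $\tau$, $\bar z$, $z_0$ or $K$.

\medskip\noindent\emph{Step 1: a coercive estimate.} For continuous $v$ put $x=k_\eps*v$ and
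\begin{equation}\label{UV}
\cU v=\cZ_S\big(v+(1-\eps)x-\tilde h(x)\big),\qquad \cV v=\cZ_T\big(v-\eps x+R\tilde g(x)\big).
\end{equation}
We claim that, if $\eta$ is small enough, there is $\delta>0$ such that
\begin{equation}\label{coer}
\ip{\cU v}{\cV v}_\tau\ge\delta\|v\|_\tau^2\qquad\text{for all $v$ and $\tau$}.
\end{equation}

\emph{Case} (B$_1$). By \eqref{sym},
\[
\cU v=v+k_S*((N-S)v),\qquad \cV v=v+k_T*((M-T)v).
\]
These are bounded causal operators on $L^2(0,\infty)$ with symbols $U(\sigma^\alpha)$ and $V(\sigma^\alpha)$. Since $U(s),V(s)\to I$ as $s\to\infty$, compactness gives $\delta_0>0$ with
\[
\re\ip{U(s)\zeta}{V(s)\zeta}\ge\delta_0\|\zeta\|^2\qquad(s\in\Sigma_\alpha).
\]
As $V$ is bounded on $\Sigma_\alpha$, it follows that $U(\sigma^\alpha)^{-1}$ is bounded and analytic for $\re\sigma>0$. By the Paley--Wiener theorem, $\cU$ is invertible on $L^2(0,\infty)$.

Given $y\in L^2(0,\tau)$, let $y'\in L^2(0,\infty)$ solve $\cU y'=\mathbf 1_{(0,\tau)}\cU y$. Then $y'=y$ on $(0,\tau)$, by uniqueness for Volterra equations of the second kind. Plancherel's theorem gives
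\[
\int_0^\tau\ip{\cU y}{\cV y}\,dt=\int_0^\infty\ip{\cU y'}{\cV y'}\,dt\ge\delta_0\int_0^\infty\|y'\|^2dt\ge\delta_0\int_0^\tau\|y\|^2dt .
\]
Take $y=\sqrt\chi\,v$. By \eqref{w2}, the functions $\sqrt\chi\,\cU v-\cU y$ and $\sqrt\chi\,\cV v-\cV y$ have $L^2(0,\tau)$ norms at most $C\sqrt\eta\,\|v\|_\tau$. Hence $\ip{\cU v}{\cV v}_\tau\ge(\delta_0-C'\sqrt\eta)\|v\|_\tau^2$, where $C$ and $C'$ do not depend on $\eta$ or $\ell$. This proves \eqref{coer} for small $\eta$.

\emph{Case} (B$_2$). Put $Y(x)=x-Q\tilde g(x)$, so that $R\tilde g(x)=T(x-Y(x))$. By \eqref{sym},
\[
\cU v=v-\cZ_1\tilde h(x),\qquad \cV v=v-T\cZ_TY(x).
\]
Consider the functions $\xi=(\kappa x,\tilde h(x),Y(x))$ and $\zeta=(\kappa x,-\tilde h(x),-Y(x))$ with values in $(\RR^d)^3$, and put $a=b=\frac12\ip{\xi}{\zeta}$. Since $\tilde h(0)=Y(0)=0$, (B$_2$) gives $a\ge0$. Writing $\Delta$ for the increment between the times $t$ and $t'$, it also gives
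\[
a(t)+a(t')-\ip{\xi(t)}{\zeta(t')}=\tfrac12\big(\kappa^2\|\Delta x\|^2-\|\Delta\tilde h(x)\|^2-\|\Delta Y(x)\|^2\big)\ge0 .
\]
Apply Lemma \ref{filter} with both kernels equal to $(\gamma-\eps)k_\gamma$, and then \eqref{sym} and \eqref{w1}:
\begin{equation}\label{dir}
\|\gamma\cZ_\gamma\tilde h(x)\|_\tau^2+\|\gamma\cZ_\gamma Y(x)\|_\tau^2\le\kappa^2\|\gamma\cZ_\gamma x\|_\tau^2=\kappa^2\|\gamma k_\gamma*v\|_\tau^2\le\kappa^2(1+\eta)\|v\|_\tau^2 .
\end{equation}
For each diagonal entry $c$ of $S$ or $T$, comparison of symbols shows that
\[
c\cZ_cy=\frac c\gamma\,(\gamma\cZ_\gamma y)+\Big(1-\frac c\gamma\Big)\,ck_c*(\gamma\cZ_\gamma y).
\]
This is a convex combination, so $\|c\cZ_cy\|_\tau^2\le(1+\eta)\|\gamma\cZ_\gamma y\|_\tau^2$ by \eqref{w1}. Using this in each block, we get from \eqref{dir}
\[
\|\cZ_1\tilde h(x)\|_\tau^2+\|T\cZ_TY(x)\|_\tau^2\le\kappa^2(1+\eta)^2\|v\|_\tau^2 .
\]
Now \eqref{three} gives \eqref{coer} with $2\delta=1-\kappa^2(1+\eta)^2$, which is positive for small $\eta$.

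From now on $\eta$ and $\ell$ are fixed.

\medskip\noindent\emph{Step 2: a weighted estimate for solutions.} Let $z$ solve \eqref{net}. Write $\cE=\cE_\eps$ and put
\[
e=z-\bar z,\qquad v=\eps e-\big(F(z)-F(\bar z)\big),\qquad x=k_\eps*v.
\]
By Lemma \ref{known},
\begin{equation}\label{f}
e=x+f,\qquad f(t)=\cE(t)(z_0-\bar z)-\eps^{-1}\big(1-\cE(t)\big)F(\bar z).
\end{equation}
Let $u=z-h(z)-F(z)$ and $w=F(z)-Rg(z)$, and let $\bar u,\bar w$ be the same expressions at $\bar z$. By \eqref{Fb}, $w(t)\in\cN_K(u(t))$ and $\bar w\in\cN_K(\bar u)$. In each block $\ip{u_i(t)-u_i(t')}{w_i(t')}\le0$, and so
\[
\ip{u_i(t)-\bar u_i}{w_i(t')-\bar w_i}\le\ip{\bar u_i-u_i(t)}{\bar w_i}+\ip{u_i(t')-\bar u_i}{w_i(t')}.
\]
Both terms on the right are nonnegative, and equality holds when $t=t'$. Applying Lemma \ref{filter} in each block and summing, we obtain
\begin{equation}\label{iqc}
\ip{\cZ_S(u-\bar u)}{\cZ_T(\bar w-w)}_\tau\le0 .
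\end{equation}
On the other hand,
\[
u-\bar u=v+(1-\eps)e-\tilde h(e),\qquad \bar w-w=v-\eps e+R\tilde g(e).
\]
These are the arguments in \eqref{UV} with $e=x+f$ in place of $x$. By \eqref{w1} and Lipschitz continuity, the two factors in \eqref{iqc} differ from $\cU v$ and $\cV v$ by at most $C\|f\|_\tau$ in norm, and $\|\cU v\|_\tau+\|\cV v\|_\tau\le C\|v\|_\tau$. So \eqref{coer} and \eqref{iqc} imply
\[
\delta\|v\|_\tau^2\le C\|v\|_\tau\|f\|_\tau+C\|f\|_\tau^2 .
\]
Thus $\|v\|_\tau\le C\|f\|_\tau$, and then $\|e\|_\tau\le C\|f\|_\tau$ by \eqref{f} and \eqref{w1}. As $\tau$ is arbitrary,
\begin{equation}\label{avg}
\omega*\|e\|^2\le C\,\omega*\|f\|^2\qquad\text{on }[0,\infty).
\end{equation}

\medskip\noindent\emph{Step 3: a pointwise estimate.} Put $\Omega(t)=\min\{t^{\alpha-1},t^{-1-\alpha}\}$ if $\alpha<1$, and $\Omega=\omega$ if $\alpha=1$. This function is integrable. Since $\|v\|\le C\|e\|$ pointwise, \eqref{f} and the Cauchy--Schwarz inequality give $\|e\|^2\le2\|f\|^2+Ck_\eps*\|e\|^2$. With $j=\lceil1/\alpha\rceil$, iteration yields
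\[
\|e\|^2\le C\Big(\|f\|^2+\sum_{i=1}^{j-1}k_\eps^{*i}*\|f\|^2+k_\eps^{*j}*\|e\|^2\Big),
\]
where $k_\eps^{*i}$ is the $i$th convolution power.

If $\alpha<1$, then $k_\eps^{*i}(t)\le C\min\{t^{i\alpha-1},t^{-1-\alpha}\}$ for $i\le j$. The first bound follows from the beta integral, and the second by induction, splitting each convolution at $t/2$. Hence $k_\eps^{*i}\le C\Omega$ and $k_\eps^{*j}\le C\omega\le C'\Omega$. If $\alpha=1$, then $j=1$ and $k_\eps\le\omega=\Omega$. In both cases \eqref{avg} gives
\begin{equation}\label{point}
\|z(\tau)-\bar z\|^2\le C\Big(\|f(\tau)\|^2+\int_0^\tau\Omega(r)\|f(\tau-r)\|^2\,dr\Big).
\end{equation}

\medskip\noindent\emph{Step 4: proof of} (a). Take $\bar z=z^*$, so that $f(t)=\cE(t)(z_0-z^*)$. If $\alpha=1$, then $\cE(t)=e^{-\eps t}$ and $1/\ell\le\eps$. So \eqref{point} gives \eqref{ML} with $\theta=1/(2\ell)$.

If $\alpha<1$, then $\cE(t)$ lies between two positive multiples of $(1+t)^{-\alpha}$. Hence $\int_0^{\tau/2}\Omega(r)\cE(\tau-r)^2dr\le C\cE(\tau)^2$. Moreover, as $\tau\to\infty$,
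\begin{equation}\label{tail}
\int_{\tau/2}^\tau\Omega(r)\cE(\tau-r)^2\,dr\le C\tau^{-1-\alpha}\int_0^\tau(1+t)^{-2\alpha}dt=o(\tau^{-2\alpha}).
\end{equation}
Since $\Omega*\cE^2$ is also bounded, we have $\Omega*\cE^2\le C\cE^2$ on $[0,\infty)$. This gives \eqref{ML} with $\theta=\eps$.

\medskip\noindent\emph{Step 5: proof of} (b). For given $\tau$ put $b_\tau=\eps\cE(\tau)(z_0-z^*)$ and take $\bar z=F^{-1}(b_\tau)$. By Theorem \ref{exist}, $\bar z-z^*=O(\tau^{-\alpha})$. The function in \eqref{f} becomes
\[
f_\tau(t)=\big(\cE(t)-\cE(\tau)\big)(z_0-z^*)+\cE(t)\big(z^*-\bar z+\eps^{-1}b_\tau\big).
\]
Thus $\|f_\tau(t)\|\le C\|z_0-z^*\|\cE(t)$ for $t\le\tau$. By Lemma \ref{known}(b), $\tau^\alpha f_\tau(\tau-r)\to0$ for each fixed $r\ge0$.

Multiply \eqref{point} by $\tau^{2\alpha}$ and let $\tau\to\infty$. The first term on the right tends to $0$. The integral over $(0,\tau/2)$ tends to $0$ by dominated convergence, and the integral over $(\tau/2,\tau)$ does so by \eqref{tail}. Hence $z(\tau)=F^{-1}(b_\tau)+o(\tau^{-\alpha})$. Lemma \ref{known}(b) and the Lipschitz continuity of $F^{-1}$ give the stated formula. The lower bound follows from $\|b\|\le C\|F^{-1}(b)-z^*\|$.

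\medskip\noindent\emph{Step 6: proof of} (c). The constants in Steps 1--4 depend only on $\alpha,R,\Lambda,S,T$, on $\delta_0$ or $\kappa$, and on Lipschitz bounds for $g$ and $h$. If a condition holds at $W$, then it holds near $W$ with the same auxiliary matrices and with $\delta_0/2$, respectively $(1+\kappa)/2$. For (B$_1$) this uses the boundedness of $U(s)$ and $(sI+T)^{-1}$ on $\Sigma_\alpha$. Finitely many such neighbourhoods cover $W_I$.
\end{proof}

\begin{remark}
The first inequality in \eqref{dir} is a case of the principle that contractions operate on Dirichlet forms \cite{FOT}. It is known that nontrivial solutions of Lipschitz Caputo systems cannot decay like a power higher than $t^{-\alpha}$ \cite{CTT}; part (b) identifies the leading term for \eqref{net} without assuming that $F$ is differentiable at $z^*$. Unlike \cite{WLH}, we do not give explicit values for all the constants in \eqref{ML}.
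\end{remark}

The next corollary shows that the main result of \cite{WLH} is contained in Theorems \ref{exist} and \ref{stab}.

\begin{corollary}\label{old}
Consider an interval network with $p=d$. Suppose that for each $W\in W_I$ there is a positive vector $\beta$ such that, entrywise,
\begin{equation}\label{dom}
\beta^\top\big(|H|+|I-H-RW|\big)<\beta^\top .
\end{equation}
Then (B$_1$) holds for all $W\in W_I$ and all $\alpha\in(0,1]$. In particular, this is so under \eqref{old1}--\eqref{old2}.
\end{corollary}

\begin{proof}
By \eqref{old1}, $|1-h_{ii}-r_iw_{ii}|\le1-h_{ii}-r_i\underline w_{ii}$. So \eqref{old1}--\eqref{old2} imply \eqref{dom}.

Assume \eqref{dom}. Then $|H|$ has spectral radius less than $1$, and $(I-|H|)^{-1}\ge I$ entrywise. Put $X=|N-M|(I-|H|)^{-1}$. Multiplying $\beta^\top|N-M|<\beta^\top(I-|H|)$ by $(I-|H|)^{-1}$ gives $\beta^\top X<\beta^\top$. So $X$ also has spectral radius less than $1$, and $\xi=(I-X)^{-1}(1,\dots,1)^\top$ is positive with $X\xi<\xi$. Let $\Lambda=\diag(\beta_i/\xi_i)$. For a real vector $a\ne0$, the Cauchy--Schwarz inequality gives
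\[
\|Xa\|_\Lambda^2\le\sum_i\frac{\beta_i}{\xi_i}(X\xi)_i\sum_jX_{ij}\frac{a_j^2}{\xi_j}\le\sum_j(\beta^\top X)_j\frac{a_j^2}{\xi_j}<\|a\|_\Lambda^2 .
\]
Let $\re s\ge0$. Then $(sI+N)^{-1}=\sum_{j\ge0}(1+s)^{-j-1}H^j$, so $|(sI+N)^{-1}|\le(I-|H|)^{-1}$. For $\zeta\ne0$ put $y=(sI+N)\zeta\ne0$. Then $|(N-M)\zeta|\le X|y|$, and therefore
\[
\re\ip{(sI+N)\zeta}{(sI+M)\zeta}_\Lambda=\|y\|_\Lambda^2-\re\ip{y}{(N-M)\zeta}_\Lambda>0 .
\]
Dividing by $|1+s|^2$ gives (B$_1$) with $S=T=I$.
\end{proof}

\begin{corollary}
Let $g$ be $L$-Lipschitz with $\ip{g(z)-g(z')}{z-z'}\ge\mu\|z-z'\|^2$ for some $\mu>0$, and let $h$ be $l$-Lipschitz with $l<\mu/L$. Then parts (a) and (b) of Theorem \ref{stab} apply for every $\alpha\in(0,1]$ and every $R\in\cD$.
\end{corollary}

\begin{proof}
Take $\Lambda=I$ and $Q=\mu L^{-2}I$. The left side of (B$_2$) is at most $(l^2+1-\mu^2/L^2)\|z-z'\|^2$.
\end{proof}

\subsection{A necessary and sufficient vertex test}

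Fix $W_I$ and $H$. A \emph{vertex} of $W_I$ is a matrix each of whose entries is an endpoint of its interval. For a given $W$, consider the linear matrix inequality
\begin{equation}\label{LMI}
\begin{pmatrix}GW+W^\top G-H^\top\Lambda H&W^\top G\\ GW&\Lambda\end{pmatrix}\succ0,\qquad G,\Lambda\in\cD .
\end{equation}
Put $Q=\Lambda^{-1}G$. By a Schur complement, \eqref{LMI} is equivalent to
\begin{equation}\label{stein}
H^\top\Lambda H+(I-QW)^\top\Lambda(I-QW)\prec\Lambda .
\end{equation}
So it is solvable exactly when the data \eqref{aff} satisfy (B$_2$) at $W$.

For $j\ge1$, a \emph{$j$-fold network over $W$} is a network \eqref{net} in $\RR^{d\times j}=\prod_i\RR^{d_i\times j}$, with the Frobenius inner product, in which $g(Z)=WZ+q$ and $h$ is \emph{dominated by $H$}:
\[
\|(h(Z)-h(Z'))_i\|\le\|(H(Z-Z'))_i\|\qquad\text{for all }Z,Z'\text{ and }i=1,\dots,p .
\]
The closed convex sets $K_i\subset\RR^{d_i\times j}$ and the input $q\in\RR^{d\times j}$ are arbitrary. The interval network itself is the case $j=1$, $h(z)=Hz$.

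\begin{theorem}\label{exact}
Let $p'$ be the number of nonzero block rows of $H$, and let $j_0$ be the largest integer with $j_0(j_0+1)/2\le p+p'$. The following statements are equivalent.
\begin{itemize}
\item[(a)] At each vertex $W$, \eqref{LMI} has a solution, which may depend on the vertex.
\item[(b)] For all $W\in W_I$, $j\ge1$, $\alpha\in(0,1]$ and $R\in\cD$, every $j$-fold network over $W$ has a unique equilibrium point and is globally Mittag-Leffler stable.
\item[(c)] At each vertex $W$, every $j_0$-fold network over $W$ with $q=0$, with linear $h$, and with (possibly degenerate) segments $K_i$ has at most one equilibrium point.
\end{itemize}
\end{theorem}

\begin{proof}
Call a pair $Z,X\in\RR^{d\times j}$ an \emph{obstruction of width $j$} for $W$ if $Z\ne0$ and
\begin{equation}\label{obs}
\ip{Z_i-X_i}{(WZ)_i}\le0,\qquad \|X_i\|\le\|(HZ)_i\|\qquad(i=1,\dots,p).
\end{equation}
Let $G_i$ and $\Lambda_i$ be the scalars in the $i$th blocks of $G$ and $\Lambda$. Evaluating the matrix in \eqref{LMI} at $(z,-x)$ shows that \eqref{LMI} means that the form
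\begin{equation}\label{form}
\sum_{i=1}^p2G_i\ip{z_i-x_i}{(Wz)_i}+\sum_{i=1}^p\Lambda_i\big(\|x_i\|^2-\|(Hz)_i\|^2\big)
\end{equation}
is positive definite in $(z,x)$. Summing over columns, we see that if \eqref{LMI} is solvable, then there is no obstruction of any width.

We claim that if \eqref{LMI} is not solvable, then there is an obstruction of width $j_0$. Let $\mathcal L$ be the space of pairs $(z,x)$ with $x_i=0$ whenever the $i$th block row of $H$ vanishes. For those $i$, the term in the second sum of \eqref{form} is zero on $\mathcal L$. Let $\Phi_1,\dots,\Phi_\nu$, with $\nu=p+p'$, be the symmetric operators on $\mathcal L$ representing the remaining forms.

No nonnegative combination of the $\Phi_a$ is positive definite. Otherwise we could perturb its coefficients to be positive, and then take the remaining $\Lambda_i$ so large that \eqref{form} is positive definite on the whole space. By the separation theorem, the compact convex set $\{(\operatorname{tr}\Phi_a\Xi)_{a\le\nu}:\Xi\succeq0,\ \operatorname{tr}\Xi=1\}$ therefore meets $(-\infty,0]^\nu$.

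Among the nonzero $\Xi\succeq0$ with $\operatorname{tr}\Phi_a\Xi\le0$ for all $a$, choose one of least rank $k$. Write $\Xi=BB^\top$, where $B$ has $k$ independent columns in $\mathcal L$. Suppose that $k(k+1)/2>\nu$. Then there is a symmetric $k\times k$ matrix $\Delta\ne0$ satisfying the $\nu$ equations
\[
\operatorname{tr}\Delta=0,\qquad \operatorname{tr}(\Phi_aB\Delta B^\top)=0\quad(a<\nu).
\]
After a change of sign, $\operatorname{tr}(\Phi_\nu B\Delta B^\top)\le0$. Since $\Delta$ has a negative eigenvalue, $I+t\Delta$ is positive semidefinite and singular for some $t>0$. It is nonzero because its trace is $k$. Then $B(I+t\Delta)B^\top$ contradicts the minimality of $k$. Hence $k\le j_0$. The columns of $B$, padded with zero columns, form a nonzero pair $(Z,X)$ satisfying \eqref{obs}. The second inequality in \eqref{obs} forces $Z\ne0$, and the claim follows.

(a)$\Rightarrow$(b). Suppose that \eqref{LMI} is not solvable at some $W\in W_I$, and take an obstruction. The expression $\ip{Z_i-X_i}{(WZ)_i}$ is linear in the $i$th block row of $W$ and involves no other row. Minimizing over each block row separately gives a vertex with the same obstruction, contrary to (a). So \eqref{stein} is solvable at every $W\in W_I$. Summing over columns and using domination, we obtain (B$_2$) for every $j$-fold network. Theorems \ref{exist} and \ref{stab} now give (b).

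(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that (a) fails at a vertex $W$, and let $(Z,X)$ be an obstruction of width $j_0$. Choose linear maps $\Theta_i$ of $\RR^{d_i\times j_0}$ with norm at most $1$ and $\Theta_i(HZ)_i=X_i$. Put $h(Z')_i=\Theta_i(HZ')_i$, and let $K_i$ be the segment from $0$ to $Z_i-X_i$. Then $h$ is dominated by $H$ and $h(Z)=X$. By \eqref{obs}, $-(WZ)_i\in\cN_{K_i}(Z_i-X_i)$. So by \eqref{Fb} both $0$ and $Z$ are equilibrium points when $q=0$, contrary to (c).
\end{proof}

\begin{remark}
For $H=0$ and $p=d$, \eqref{LMI} is solvable exactly when $GW+W^\top G\succ0$ for some positive diagonal $G$. This is the diagonal stability condition used in \cite{RBBC} at order one. The separation argument above extends the classical one for that condition \cite{BBP}, and the rank reduction is the standard one of \cite{Pa}.
\end{remark}

\begin{remark}
If $p=1$, or if $p=2$ and $H=0$, then $j_0=1$ and (c) involves no replication. For $p=2$ we always have $j_0\le2$. In general replication cannot be omitted. Take $p=d=3$, $H=0$ and $(Wz)_i=z_i+3z_{i+1}$, with indices modulo $3$. The difference $z$ of two equilibrium points satisfies $z_i(z_i+3z_{i+1})\le0$ for all $i$. If $z\ne0$, its signs would alternate around a cycle of length three, which is impossible. So there is at most one equilibrium point for every $K$ and $q$. But $W$ has eigenvalues with real part $-1/2$, so the network with $K=\RR^3$, $R=I$ and $\alpha=1$ is unstable.
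\end{remark}

\section{Numerical examples}

The first example illustrates (B$_2$) and the second (B$_1$). Neither is covered by \eqref{old1}--\eqref{old2}.

\begin{example}
In case (i) of Section 1 take $n=2$, $m=1$ and $R=\diag(\rho,\rho,\lambda)$. Let $H=\diag(H_1,H_2)$ satisfy $\|H\|\le0.49$. Let $W_I$ consist of the matrices whose entries differ by at most $0.05$ from those of
\[
W_c=\begin{pmatrix}1&0&-1\\0&1&-1\\1&1&1\end{pmatrix}.
\]
For $i=1$ and $i=3$, \eqref{old2} would require
\[
0.95\rho\beta_1>1.05\lambda\beta_3,\qquad 0.95\lambda\beta_3>1.05\rho\beta_1 .
\]
So it fails for every choice of $\rho$, $\lambda$ and $\beta$.

The matrix $I-W_c/3$ is normal with eigenvalues $2/3$ and $(2\pm\mathrm i\sqrt2)/3$, and $\|W-W_c\|\le0.15$ on $W_I$. Hence $\|I-W/3\|\le\sqrt6/3+0.05<0.867$. Since $0.49^2+0.867^2<0.992$, (B$_2$) holds with $\Lambda=I$ and $Q=I/3$. For all $\rho,\lambda>0$ and $\alpha\in(0,1]$, the network therefore has a unique equilibrium point and is globally Mittag-Leffler stable, uniformly in $W$, $q$ and $K$.
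\end{example}

\begin{example}\label{ex2}
Let $d=p=2$, $K=[-1,1]^2$, $q=0$, $R=I$ and
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad W=-I-J,\qquad H=I+2J .
\]
Here $\ip{Wz}{z}=-\|z\|^2$ and $\|H\|=\sqrt5$. We show that the network is globally Mittag-Leffler stable if and only if $\alpha<1/2$.

Take $\Lambda=S=T=I$ and diagonalize $J$ unitarily. Since $\Sigma_\alpha$ is invariant under conjugation, (B$_1$) reduces to
\[
\re\big[\,\overline{(s-2\mathrm i)}\,(s-1-\mathrm i)\big]=\Big|s-\frac{1+3\mathrm i}2\Big|^2-\frac12>0\qquad(s\in\Sigma_\alpha).
\]
The closed disc where this fails lies in the half-plane $\operatorname{Im}s\ge\re s$ and does not contain $0$. So (B$_1$) holds for $\alpha<1/2$, and Theorem \ref{stab} applies.

Now let $\alpha\ge1/2$. Near the equilibrium point $0$ the network is ${}^C_0D^\alpha_tz=(I+J)z$. If \eqref{ML} held, solutions with small $z_0\ne0$ would stay in this region. Identifying $\RR^2$ with $\mathbb C$, they would equal $E_\alpha((1+\mathrm i)t^\alpha)z_0$. But $E_\alpha(\zeta)=\alpha^{-1}\exp(\zeta^{1/\alpha})+O(|\zeta|^{-1})$ as $\zeta\to\infty$ in $\Sigma_\alpha$ \cite{GKMR}, and $1+\mathrm i\in\Sigma_\alpha$. So these solutions do not tend to $0$, a contradiction.

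In particular, \eqref{dom} fails here, since it would imply stability at every order. Thus (B$_1$) is strictly weaker than \eqref{old1}--\eqref{old2}.
\end{example}

\end{document}
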